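\documentclass[11pt,a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{remark}
\newtheorem*{discussion}{Discussion}
\numberwithin{equation}{section}

\newcommand*{\EE}{\mathbb E}
\newcommand*{\PP}{\mathbb P}
\newcommand*{\RR}{\mathbb R}
\newcommand*{\NN}{\mathbb N}
\newcommand*{\ZZ}{\mathbb Z}
\newcommand*{\cB}{\mathcal B}
\newcommand*{\cL}{\mathcal L}
\newcommand*{\cP}{\mathcal P}
\newcommand*{\cV}{\mathcal V}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\osc}{osc}

\begin{document}
\title[Truncated control variates with measurable coefficients]{Truncated control variates and martingale representation for uniformly elliptic diffusions with measurable coefficients}
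\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study truncated control variates for uniformly elliptic diffusions whose coefficients are only bounded and measurable. We consider Markov schemes with exponential moments and a local minorisation property, such as the Gaussian Euler scheme and suitable lattice schemes. For bounded H\"older functionals and indicators of convex sets, the residual variance decays like a power of the time step, and a regression algorithm computes the discretised expectation faster than standard Monte Carlo. The power cannot be chosen independently of the ellipticity. In continuous time, the same estimate shows that every Markov family of solutions has the martingale representation property, although uniqueness in law may fail.
\end{abstract}

\maketitle

\section*{Introduction}
We work on the time interval $[0,1]$ with the $d$-dimensional It\^o equation
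\begin{align}\label{sde}
dX_t=\mu(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\quad X_0=x_0,
\end{align}
driven by an $m$-dimensional Brownian motion. To compute $\EE f(X_1)$ by Monte Carlo, one replaces $X$ by a Markov chain $X_\Delta$ with time step $\Delta$ and averages over independent paths. The statistical error can be reduced by subtracting a control variate, that is, a centred random variable close to $f(X_{\Delta,1})-\EE f(X_{\Delta,1})$.

A perfect control variate is obtained in~\cite{BHNU} by expanding, step by step, in the random variables that drive the scheme. Belomestny, H\"afner and Urusov~\cite{BHU} showed that most of this expansion can be dropped. For the weak Euler scheme, the \emph{truncated control variate} $M^{trunc}$, which keeps only the linear terms, satisfies
\begin{align}\label{known}
\Var\left[f(X_{\Delta,1})-M^{trunc}\right]\lesssim\Delta
\end{align}
if $\sigma$ is bounded and $f,\mu,\sigma$ have bounded continuous derivatives of orders one and two. Gaussian increments are treated in~\cite{strong}. The proof of~\eqref{known} differentiates the scheme with respect to its starting point and so bounds the derivatives of the value function. The related literature on discrete hedging allows irregular $f$, but again works with smooth coefficients, see~\cite{GT,GG}.

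In this paper we ask whether truncation needs any regularity of the coefficients. We assume only that $\mu$ and $\sigma$ are Borel functions with
\begin{align}\label{ell}
|\mu|\le K,\qquad K^{-1}I\le\sigma\sigma^\top\le KI.
\end{align}
Since $M^{trunc}$ is a discrete stochastic integral, this is a quantitative question about martingale representation, and under~\eqref{ell} even the qualitative answer is not evident. By Jacod and Yor~\cite{JY}, a solution of the martingale problem has the representation property exactly when it is an extreme point of the set of solutions. This settles the matter if the solution is unique. However, Nadirashvili~\cite{Nad} showed that uniqueness can fail for $d\ge3$. Krylov's selection procedure~\cite{Kry73} gives Markov solutions that are extreme by construction, and the relation between the two properties was studied by Stroock and Yor~\cite{SY}. For one-dimensional general diffusions we refer to~\cite{CU}, and for related results on energy measures of symmetric diffusions to~\cite{KM}. We know of no earlier result covering all Markov solutions under~\eqref{ell}.

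We prove that, under~\eqref{ell}, the variance in~\eqref{known} is $O(\Delta^{\kappa})$ for some $\kappa>0$. Here $f$ is bounded and H\"older continuous, or the indicator of a convex set, and the scheme has exponential moments and satisfies a local minorisation condition. Moreover, piecewise constant coefficients suffice, so that regression beats the Monte Carlo rate for $\EE f(X_{\Delta,1})$. In continuous time we obtain that \emph{every Markov family of solutions of~\eqref{sde}--\eqref{ell} has the martingale representation property}. Two examples show the limits of these results. The exponent $\kappa$ must depend on the ellipticity. Also, the minorisation cannot be dropped: the bound fails for the Euler scheme with $\pm1$ increments used in~\cite{BHU}, although it holds for other schemes with finitely many jumps.

Under~\eqref{ell} the value function is H\"older continuous~\cite{KS}, but in general not Lipschitz~\cite{Saf}. Its second derivatives are controlled in $L^\epsilon$ for a small $\epsilon>0$, see~\cite{Lin,Wang}. Such a bound does not prevent the associated martingale from accumulating variance on a null set of times, where no stochastic integral can follow it. Our main step is to show that refining the partition on which the coefficients are constant removes a \emph{fixed fraction} of the remaining variance, up to a small error. The tools are versions of known ones: the Krylov--Safonov estimate (see~\cite{KT,ABP} for discrete forms), doubling of occupation measures~\cite{SaY,Esc}, energy estimates weighted by the Green function~\cite{EK}, and Harnack's inequality at contact points~\cite{Caf}. We derive the forms that we need from one quoted estimate for It\^o processes.

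The plan is as follows. Section~\ref{sec:reg} contains a regularity theorem for discretisation schemes. Section~\ref{sec:trunc} applies it to truncated control variates and gives the two examples. Section~\ref{sec:repr} treats continuous time, and Section~\ref{sec:regr} the regression algorithm and its complexity. The proofs are given in Section~\ref{sec:proofs}.

\section{Regularity theorem for discretisation schemes}\label{sec:reg}
Let $J\in\NN$ and $\Delta=1/J$. We drop $\Delta$ from the notation and consider a Markov chain $X_t$, $t=0,\Delta,\ldots,1$, with state space $S\subseteq\RR^d$, Borel transition kernels and $X_0=x_0$. We write
\[
X_{t+\Delta}=X_t+\mu(t,X_t)\Delta+\sqrt\Delta\,Z_t,\qquad \EE[Z_t\,|\,X_t]=0,
\]
and assume that, for some $K\ge1$ and all $t,x$:
\begin{itemize}
\item[(A1)] $|\mu(t,x)|\le K$, $\ \EE[e^{|Z_t|}\,|\,X_t=x]\le K$ and $\Cov(Z_t\,|\,X_t=x)\ge K^{-1}I$.
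\item[(A2)] Given $X_t=x$, the law of $(X_{t+\Delta}-x)/\sqrt\Delta$ dominates $K^{-1}U$. Here either $S=\RR^d$ and $U$ is the uniform law on the ball $B_{1/K}(0)$, or $S=b\sqrt\Delta\,\ZZ^d$ with a fixed $b\in[1/K,K]$ and $U$ is the uniform law on $\{0,\pm be_1,\ldots,\pm be_d\}$.
\end{itemize}

\begin{remark}
Under~\eqref{ell}, the following schemes satisfy (A1) and (A2) for small $\Delta$, with a larger constant.

(i) The Euler scheme $Z_t=\sigma(t,X_t)\xi_t$, where the independent vectors $\xi_t$ are standard Gaussian or uniform on $[-\sqrt3,\sqrt3]^m$.

(ii) Lattice schemes as in~\cite{KD}. By~\cite{MW}, one can write $\sigma\sigma^\top=\sum_k\lambda_kv_kv_k^\top$ with bounded Borel $\lambda_k\ge0$ and finitely many fixed $v_k\in\ZZ^d$, among which $e_1,\ldots,e_d$ have weights at least $1/(2K)$. For a large constant $b$, let the chain jump by $\pm b\sqrt\Delta\,v_k$ with probability $\lambda_k/(2b^2)$ each, and stay put otherwise. To include the drift, add $\pm\mu^i\sqrt\Delta/(2b)$ to the probabilities of the directions $\pm e_i$.
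\end{remark}

Let $f$ be a Borel function with $|f|\le1$ and put
\[
q(t,x):=\EE[f(X_1)\,|\,X_t=x].
\]
Suprema and oscillations of expressions involving $q$ are taken over the points where $q$ is defined. For $z=(t,y)\in\RR\times\RR^d$ we define the cell
\[
Q_r(z):=[t-r^2,t+r^2)\times\bigl(y+[-r,r)^d\bigr).
\]
For $Q=Q_r(z)$ we write $4Q:=Q_{4r}(z)$, and we say that $X$ \emph{visits} $Q$ if $(t',X_{t'})\in Q$ for some $t'$. Let $\cP_r$ be the lattice tiling of $\RR\times\RR^d$ by translates of $Q_r(0)$. Let $\cP_{r,s}$ consist of those cells of $\cP_r$ that meet $[0,1-s)\times\RR^d$. Affine functions always depend on the space variable only.

\begin{theorem}\label{th:reg}
Assume (A1) and (A2). There are $\alpha,C>0$, depending only on $d$ and $K$, with the following property. For every Borel $f$ with $|f|\le1$ and all $\Delta^{1/5}\le r\le s\le1$, there are affine functions $\ell_Q$ with $\nabla\ell_Q\in[-1/r,1/r]^d$ such that
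\begin{align}\label{eq:reg}
\sum_{Q\in\cP_{r,s}}\sup_{4Q}|q-\ell_Q|^2\;\PP(X\text{ visits }Q)\le C\Bigl(\frac rs\Bigr)^\alpha.
\end{align}
\end{theorem}

\begin{discussion}
A path visits about $r^{-2}$ cells. So~\eqref{eq:reg} says that, in mean square along the paths and away from the terminal time, $q$ is affine up to $O(r^{1+\alpha/2})$ on cells of size $r$. This replaces the pointwise derivative bounds of~\cite{BHU}.
\end{discussion}

\section{Truncated control variates for schemes with measurable coefficients}\label{sec:trunc}
For a bounded Borel function $p$ with values in $\RR^d$, set
\[
M^p:=\sqrt\Delta\sum_{t<1}p(t,X_t)\cdot Z_t.
\]
Then $\EE M^p=0$, and orthogonality of martingale increments gives
\begin{align}\label{eq:orth}
\Var[f(X_1)-M^p]=\sum_{t<1}\EE\bigl|q(t+\Delta,X_{t+\Delta})-q(t,X_t)-\sqrt\Delta\,p(t,X_t)\cdot Z_t\bigr|^2.
\end{align}
The truncated control variate $M^{trunc}$ corresponds to the minimiser of~\eqref{eq:orth},
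\[
\sqrt\Delta\,p(t,x)=\Cov(Z_t\,|\,X_t=x)^{-1}\,\EE[f(X_1)Z_t\,|\,X_t=x].
\]
For an Euler scheme with $m=d$ it equals $\sum_t\EE[f(X_1)\xi_t\,|\,X_t]\cdot\xi_t$, which is the definition in~\cite{BHU}. For $m>d$ the latter sum leaves a variance that is no larger, so our upper bounds apply to it as well.

Let $t_s$ be the first grid time in $[1-s,1]$ and $\omega(s):=\EE|f(X_1)-q(t_s,X_{t_s})|^2$. This quantity measures the fractional smoothness of $f$, cf.~\cite{GG}. We control it under the following assumption.
\begin{itemize}
\item[(A3)] $|f|\le1$, and either $|f(x)-f(y)|\le K|x-y|^\vartheta$ for some $\vartheta\in(0,1]$, or $f$ is the indicator of a convex Borel set.
\end{itemize}

\begin{theorem}\label{th:var}
Assume (A1) and (A2), and let $\Delta^{1/5}\le r\le1$.

(i) For every Borel $f$ with $|f|\le1$ and every $s\in[r,1]$, there is a function $p$ with values in $[-1/r,1/r]^d$, constant on each cell of $\cP_r$, such that
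\[
\Var[f(X_1)-M^p]\le C(r/s)^\alpha+\omega(s).
\]

(ii) Under (A3), there is such a function with $\Var[f(X_1)-M^p]\le Cr^{5\kappa}$. In particular,
\[
\Var\left[f(X_1)-M^{trunc}\right]\le C\Delta^\kappa.
\]
The positive constants depend only on $d,K$ and, in (ii), on $\vartheta$.
\end{theorem}

The next result shows that $\kappa$ cannot be replaced by a universal exponent and that (A2) cannot be omitted. In both parts $\mu=0$, $x_0=0$, and $f$ is a fixed trigonometric polynomial.

\begin{proposition}\label{prop:ex}
(i) Consider the Euler scheme with $d=m=4$ and uniformly distributed $\xi_t$. For every $\kappa>0$ there is $K$ such that, for infinitely many $J$, some $\sigma$ (depending on $J$) satisfies~\eqref{ell} and
\[
\Var[f(X_1)-M^{trunc}]\ge\Delta^\kappa.
\]

(ii) Consider the Euler scheme with $d=m=2$ and $\xi_t$ uniform on $\{-1,1\}^2$. There is a Borel function $\sigma$ satisfying~\eqref{ell} for which $\Var[f(X_1)-M^{trunc}]$ does not tend to zero as $J\to\infty$.
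\end{proposition}

\section{Representations for Markov solutions}\label{sec:repr}
In this section $X$ is the coordinate process on $C([0,1];\RR^d)$, with its natural filtration $(\mathcal F_t)$. A \emph{Markov family of solutions} is a family of laws $\PP_{t,x}$, Borel in $(t,x)\in[0,1]\times\RR^d$, with two properties. First, under $\PP_{t,x}$ we have $X_t=x$, and $X_u-x-\int_t^u\mu(v,X_v)\,dv$, $u\ge t$, is a martingale with bracket $\int_t^u\sigma\sigma^\top(v,X_v)\,dv$. Second,
\[
\EE_{t,x}[g(X_v)\,|\,\mathcal F_u]=\EE_{u,X_u}[g(X_v)]\quad\text{a.s.}
\]
for $t\le u\le v$ and bounded Borel $g$. We put
\[
\PP:=\PP_{0,x_0},\qquad M_t:=X_t-x_0-\int_0^t\mu(u,X_u)\,du,\qquad q(t,x):=\EE_{t,x}f(X_1).
\]

\begin{theorem}\label{th:repr}
Let $\mu,\sigma$ be Borel functions satisfying~\eqref{ell}, and let $(\PP_{t,x})$ be any Markov family of solutions.

(i) Let $f$ be Borel with $|f|\le1$. Then $q(t,\cdot)$ is differentiable at $X_t$, almost everywhere with respect to $dt\otimes d\PP$, and
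\begin{align}\label{eq:ito}
f(X_1)=\EE f(X_1)+\int_0^1\nabla q(t,X_t)\cdot dM_t.
\end{align}
Moreover, there is $\delta=\delta(d,K)>0$ such that, for $s\in(0,1)$,
\[
\EE\int_0^{1-s}|\nabla q(t,X_t)|^{2+\delta}\,dt\le C(d,K,s).
\]

(ii) Every element of $L^2(\mathcal F_1,\PP)$ is the sum of its mean and a stochastic integral with respect to $M$. Consequently, $\PP$ is an extreme point of the set of all solutions starting from $(0,x_0)$.
\end{theorem}

\begin{remark}
Both the Markov property and the ellipticity matter in (ii). A mixture of two of Nadirashvili's solutions is a solution, but not an extreme one. For $d=1$, $\sigma=0$ and $\mu=1_{(0,\infty)}$, waiting at the origin for an exponential time gives a Markov family in which $M=0$ although the path is random.
\end{remark}

\section{Regression algorithm and complexity analysis}\label{sec:regr}
We return to the chain of Section~\ref{sec:reg} and use a training and a testing phase, as in~\cite{BHNU,BHU}. Given $N\in\NN$, put $r=N^{-1/(4d+10)}$. Let $\mathcal R$ consist of the cells of $\cP_r$ that meet $[0,1)\times B_{1/r}(x_0)$, and set
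\[
\Psi_Q:=\sqrt\Delta\sum_{t<1}1_Q(t,X_t)Z_t,\qquad Q\in\mathcal R.
\]
From $N$ independent training paths we compute, separately for each cell,
\[
\hat p_Q\in\operatorname*{argmin}_{p\in[-1/r,1/r]^d}\ \sum_{i=1}^N\Bigl(f(X_1^{tr,(i)})-p\cdot\Psi_Q^{tr,(i)}\Bigr)^2,
\]
taking the minimiser of least norm. From $N$ further independent paths we form
\[
\mathcal E:=\frac1N\sum_{i=1}^N\Bigl(f(X_1^{(i)})-\sum_{Q\in\mathcal R}\hat p_Q\cdot\Psi_Q^{(i)}\Bigr).
\]
For fixed $d$, and with unit cost per step of the chain, the total cost is $O(JN)$.

\begin{theorem}\label{th:compl}
Under (A1)--(A3), the estimator $\mathcal E$ is unbiased for $\EE f(X_1)$, and
\[
\Var[\mathcal E]\le CN^{-1-\delta}\qquad\text{for }N\le J^2,
\]
where $C,\delta>0$ depend only on $d,K,\vartheta$. Hence, for small $\varepsilon$ and any $\Delta\le\varepsilon$, the root mean square error $\varepsilon$ is reached at cost $O(J\varepsilon^{-2/(1+\delta)})$.
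\end{theorem}

\begin{remark}
Standard Monte Carlo has cost of order $J\varepsilon^{-2}$. If $\mu=0$, then $\mathcal E$ uses only the observed paths and needs no knowledge of $\sigma$. The theorem concerns the statistical error alone, since under~\eqref{ell} the limit $\Delta\to0$ need not be determined by the coefficients. Our exponents are small and not explicit, and we make no claim about practical performance.
\end{remark}

\section{Proofs}\label{sec:proofs}
The constants $C,c>0$ depend on $d,K$ and on the parameters shown as subscripts. Theorems~\ref{th:reg} and~\ref{th:var} are trivial for $r$ bounded away from zero (take $\ell_Q=0$ and $p=0$). In proving them we therefore assume $r\le r_0$ for a small $r_0(d,K)$. Then $\Delta\le r_0^5$, and all lemmas below are understood for sufficiently small $\Delta$.

We extend the transition kernels to all $t\in\Delta\ZZ$ by repeating the first one, so that $q$ is defined for all grid times $t\le1$. The chain starts at $(0,x_0)$ under $\PP$ and at $z$ under $\PP_z$. Sets on which $q$ is evaluated are assumed to lie in $\{t\le1\}$.

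\subsection{Estimates for the paths}
Let $\Delta^{1/3}\le r\le2$ and $z=(t,x)$. By (A1), we have $\EE_ze^{\theta\cdot Z_t}\le e^{C|\theta|^2}$ for $|\theta|\le1$. Doob's inequality and (A1) give
\begin{align}\label{eq:tail}
\EE_z\exp\Bigl(\frac1r\max_{t\le u\le t+2r^2}|X_u-x|\Bigr)\le C,\qquad
\EE_z\bigl[(1+|Y_t|^2)1_{\{|Y_t|>r/2\}}\bigr]\le\Delta^4,
\end{align}
where $Y_t:=X_{t+\Delta}-X_t$.

We apply optional stopping to functions $v=\lambda q+\ell$, with $\lambda\in\RR$ and $\ell$ affine. For these we put
\[
e_r(v):=|\nabla\ell|\,r^2+|\lambda|\,\Delta.
\]
The process $v(t,X_t)$ is a martingale up to a drift of at most $K|\nabla\ell|$ per unit time, and one step changes it by at most $2|\lambda|+|\nabla\ell||Y_t|$. Thus, when we stop within time $O(r^2)$, the drift and a last step longer than $r/2$ contribute $O(e_r(v))$ in $L^2$.

\begin{lemma}\label{lem:tube}
Let $L\ge1$, $\Delta^{1/3}\le r\le2$, and let $\varphi$ be a path with $\varphi(t)=x$ and Lipschitz constant at most $L/r$. Then
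\[
\PP_{t,x}\bigl(|X_u-\varphi(u)|<r/L\text{ for all }u\in[t,t+Lr^2]\bigr)\ge c_L.
\]
\end{lemma}

\begin{proof}
Put $w(y)=(1-|y|^2)_+$. A uniformly elliptic operator with bounded drift, applied to $w^4$, is at least $c_L|y|^2w^2-C_Lw^3\ge-\lambda w^4$ for a large $\lambda=\lambda_L$. By Taylor's formula, the conditional increments of
\[
e^{\lambda(u-t)/r^2}\,w^4\bigl(L(X_u-\varphi(u))/r\bigr)
\]
have mean at least $-C_L(\sqrt\Delta/r)^3$. This process starts at $1$ and vanishes on leaving the tube. By optional stopping, the probability in question is at least $e^{-\lambda L}(1-C_L\sqrt\Delta/r)$.
\end{proof}

For $z=(t,y)\in\RR\times\RR^d$, let $\pi_r(z):=\PP(X\text{ visits }Q_r(z))$. Let $\underline\pi_r(z)$ be the probability that $(u,X_u)\in Q_r(z)$ for \emph{all} grid times $u\in[t-r^2,t+r^2)$, with $\underline\pi_r(z):=0$ if $t<r^2$. Finally, let
\[
\zeta_r(z):=\Bigl(1+\frac{\sqrt{|t|}+|y-x_0|}{r}\Bigr)^{-d-3}.
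\]
By~\eqref{eq:tail} and direct integration, for every interval $I$,
\begin{align}\label{eq:mass}
\int_{I\times\RR^d}\pi_r\,\frac{dz}{|Q_r|}\le C\frac{|I|}{r^2},\qquad\int\zeta_r\,\frac{dz}{|Q_r|}\le C.
\end{align}
The next lemma is a doubling property. Its proof is a pathwise form of the cone argument of~\cite{SaY}.

\begin{lemma}\label{lem:doub}
For $L\ge1$, $\Delta^{1/4}\le r\le1/L$ and $t\le1$, we have $\pi_{Lr}(z)\le C_L\bigl(\underline\pi_r(z)+\zeta_r(z)\bigr)$.
\end{lemma}

\begin{proof}
Let $H$ be the event that $X$ visits $Q_{Lr}(z)$. By~\eqref{eq:tail},
\begin{align}\label{eq:far}
\PP(H)\le C\exp\bigl(-c|y-x_0|/(\sqrt{|t|}+Lr)\bigr).
\end{align}
This suffices if $t<4L^2r^2$. Otherwise put $\rho_i=2^iLr$ and let $n\ge1$ be maximal with $\rho_n^2\le t$. Round the times $t+L^2r^2$ and $t-\rho_i^2$, $1\le i\le n$, down to grid times $t_0$ and $t_i$. Set
\[
D_i:=\rho_i^{-1}\max_{t_i\le u\le t_{i-1}}|X_u-X_{t_i}|,\qquad G_i:=\{|X_{t_i}-y|\le A\rho_i\}.
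\]
On $H$ we have $|X_{t_l}-y|\le\sqrt d\,Lr+\sum_{k\le l}\rho_kD_k$. Divide by $\rho_l$ and sum over $l\le i$. On $H_i:=H\cap G_1^c\cap\ldots\cap G_i^c$ this gives
\[
Ai\le\sqrt d+2\sum_{k\le i}D_k.
\]
By~\eqref{eq:tail}, the probability of $H_i$, given the past at time $t_i$, is therefore at most $C\theta^i$ with $\theta=Ce^{-A/2}$. Decomposing by the smallest $i$ for which $G_i$ occurs, we get
\[
\PP(H)\le C\sum_{i=1}^n\theta^{i-1}\PP(G_i)+\PP(H_n).
\]
On the other hand, starting from $G_i$, use Lemma~\ref{lem:tube} to steer the chain into $B_{\rho_l}(y)$ at the times $t_l$, $l=i-1,\ldots,1$, and then through $Q_r(z)$. This gives $\underline\pi_r(z)\ge c_{A,L}\,c_0^i\,\PP(G_i)$, where $c_0$ does not depend on $A$ or $L$. Choose $A$ so that $\theta\le\min(c_0/2,4^{-d-3})$. Then the sum above is at most $C_L\underline\pi_r(z)$. Finally, $\PP(H_n)$ is bounded both by $C\theta^n\le C_L(r/\sqrt t)^{2d+6}$ and by~\eqref{eq:far}. The geometric mean of these bounds is at most $C_L\zeta_r(z)$.
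\end{proof}

\subsection{Harnack's inequality and an energy estimate}
We use the following form of the Krylov--Safonov estimate, see~\cite{KS} and, for It\^o processes, \cite{Kry23}. The proportions of the cylinders are immaterial, by a covering argument and the support theorem.
\begin{itemize}
\item[(KS)] Let $Y$ be an It\^o process with drift bounded by $K$ and diffusion matrix between $K^{-1}I$ and $KI$. Let $r\le1$, $|Y_0|\le r$, and let $\tau$ be the exit time from $B_{3r/2}(0)$. If a Borel set $\Gamma\subseteq[r^2/2,2r^2]\times B_{5r/4}(0)$ has measure at least $\eta r^{d+2}$, then $\EE\int_0^\tau1_\Gamma(u,Y_u)\,du\ge cr^2\eta^{n_0}$. Here $c,n_0>0$ depend only on $d,K$.
\end{itemize}
For $z=(t,x)$ put
\[
F_r(z):=[t+r^2,t+2r^2)\times B_r(x),\qquad F_r^*(z):=[t,t+2r^2]\times B_{3r}(x).
\]
Fractions of these sets refer to counting measure on $\Delta\ZZ$ times Lebesgue or counting measure on $S$.

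\begin{lemma}\label{lem:weak}
There is $n_1=n_1(d,K)$ with the following property. Let $\Delta^{1/3}\le r\le1$, $z\in\Delta\ZZ\times S$ and $v=\lambda q+\ell$. If $v\ge0$ on $F_r^*(z)$, and $v\ge a$ on a fraction $\eta\ge\Delta^{d+2}$ of $F_r(z)$, then
\[
a\,\eta^{n_1}\le C\bigl(v(z)+e_r(v)\bigr).
\]
\end{lemma}

\begin{proof}
Translate $z$ to $(0,0)$. Let $\Gamma=\{v\ge a\}\cap F_r(z)$, and let $\tau$ be the first grid time with $|X_t|\ge2r$ or $t\ge2r^2$. By optional stopping it suffices to show that $X$ visits $\Gamma$ before $\tau$ with probability at least $c\eta^{n_1}$. We mimic a smoothed occupation measure of the chain by a diffusion, in the spirit of~\cite{Gyo}.

Let $\phi$ be the probability density proportional to $\exp(-|y|/(2\sqrt\Delta))$. For $u=t+\theta\Delta$, with $t$ a grid time and $\theta\in[0,1)$, define
\begin{align*}
w_0(u,y)&=\EE_z\bigl[1_{\{t<\tau\}}\bigl((1-\theta)\phi(y-X_t)+\theta\phi(y-X_{t+\Delta})\bigr)\bigr],\\
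w_1(u,y)&=\EE_z\bigl[1_{\{t<\tau\}}\,\mu(t,X_t)\,\phi(y-X_t)\bigr],\\
w_2(u,y)&=\frac1\Delta\EE_z\Bigl[1_{\{t<\tau\}}Y_tY_t^\top\int_0^1(1-\theta')\,\phi(y-X_t-\theta'Y_t)\,d\theta'\Bigr].
\end{align*}
For a test function $g$, let $g^\phi$ be its spatial convolution with $\phi$. Differentiate $(1-\theta)g^\phi(u,X_t)+\theta g^\phi(u,X_{t+\Delta})$ in $u$ and use Taylor's formula with integral remainder. This gives the exact identity
\begin{align}\label{eq:mimic}
\EE_zg^\phi(\tau,X_\tau)-g^\phi(0,0)=\iint w_0\,\cL g\,dy\,du,\qquad
\cL:=\partial_u+\frac{w_1}{w_0}\cdot\nabla+\frac{w_2}{w_0}:D^2.
\end{align}
A shift by $Y$ changes $\phi$ by a factor between $e^{-|Y|/(2\sqrt\Delta)}$ and $e^{|Y|/(2\sqrt\Delta)}$. Hence, by (A1), $w_0$ and the eigenvalues of $w_2$ are comparable to $\EE_z[1_{\{t<\tau\}}\phi(y-X_t)]$, and $|w_1|\le Cw_0$. (The lower bounds follow from the upper ones by the Cauchy--Schwarz inequality.) So $\cL$ is uniformly parabolic, with bounds depending only on $d,K$. Its coefficients are Lipschitz on each time slab.

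Put $R=4n_0\log(1/\eta)+C_1$ and $k=\lceil C_2R\rceil$, with large $C_1,C_2$. Then $k=O(\log(1/\Delta))$. Let $[y]$ be a nearest point of $S$ and
\[
\Gamma':=\{(t+\theta\Delta,y):(t+k\Delta,[y])\in\Gamma,\ \theta\in[0,1)\}.
\]
Let $g$ solve $\cL g=-1_{\Gamma'}$ in $(0,2r^2)\times B_{3r/2}(0)$ with zero terminal and lateral data, and extend it by zero. Inside the cylinder $g\in W^{1,2}_p$ for all finite $p$. We have $0\le g\le2r^2$, and (KS) gives $g(0,\cdot)\ge cr^2\eta^{n_0}$ on $B_r(0)$.

If $\Phi$ is smooth, convex, vanishes near $0$ and has $0\le\Phi'\le1$, then~\eqref{eq:mimic} applies to $\Phi(g)$ by approximation, and $\cL\Phi(g)\ge-1_{\Gamma'}$. Let $\Phi$ tend to the identity on $[0,\infty)$. Since $g^\phi(\tau,X_\tau)\le Cr^2e^{-cr/\sqrt\Delta}$ and $\eta\ge\Delta^{d+2}$, we obtain
\[
cr^2\eta^{n_0}\le\Delta\sum_t\EE_z\Bigl[1_{\{t<\tau\}}\int\phi(y-X_t)1_{\Gamma'}(t,y)\,dy\Bigr].
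\]
The region $|y-X_t|>R\sqrt\Delta$ contributes at most $Cr^2e^{-R/4}$ in total, which is absorbed for large $C_1$. The $k$-fold convolution of $U$ has density, or point masses, at least $c^k$ on a ball of radius $ck$. By (A2), the rest of the inner integral is therefore at most $C^R$ times the conditional probability that the next $k$ steps have length at most $K\sqrt\Delta$ and end in $\Gamma$. Such steps stay in $B_{2r}(0)$. Hence
\[
c\eta^{n_0}\le C^R\,\PP_z(X\text{ visits }\Gamma\text{ before }\tau),
\]
and $C^R$ is a constant times a fixed power of $1/\eta$.
\end{proof}

\begin{lemma}\label{lem:harn}
Let $v=\lambda q+\ell$ and $\Delta^{1/4}\le\rho\le r\le1$.

(i) If $z=(t,x)\in\Delta\ZZ\times S$ and $v\ge0$ on $F_r^*(z)$, then
\[
v\le C\bigl(v(z)+e_r(v)\bigr)\quad\text{on }[t+r^2,t+\tfrac32r^2]\times B_{r/2}(x).
\]

(ii) There is $\gamma=\gamma(d,K)\in(0,1)$ such that, for every $z$,
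\[
\osc_{Q_\rho(z)}v\le C(\rho/r)^\gamma\osc_{Q_r(z)}v+Ce_r(v).
\]
\end{lemma}

\begin{proof}
(i) For $z'=(t',x')\in F_r(z)$ put
\[
\delta(z')=r^{-1}\min\bigl(\sqrt{t+2r^2-t'},\,r-|x'-x|\bigr),
\]
and let $n=\max(20,(d+2)n_1)$. For a small $\epsilon>0$, choose $z'$ at which $\delta^nv$ is within a factor $1+\epsilon$ of its supremum over $F_r(z)$. Write $\delta=\delta(z')$. It suffices to show that $\delta^nv(z')\le C(v(z)+e_r(v))$.

If $\delta\le\Delta^{1/20}$, this follows from $v(z')\le v(z)+2|\lambda|+|\nabla\ell|r$. Otherwise put $r'=\epsilon'\delta r\ge\Delta^{1/3}$, where $\epsilon'=\epsilon'(\epsilon,n)$ is so small that $v\le(1+2\epsilon)v(z')$ on $F^*_{r'}(z')\subseteq F_r(z)$.

Suppose that $v\le v(z')/2$ on half of $F_{r'}(z')$. Lemma~\ref{lem:weak}, applied to $(1+2\epsilon)v(z')-v$, gives $v(z')\le C(\epsilon v(z')+e_r(v))$, which suffices for small $\epsilon$. In the opposite case $v\ge v(z')/2$ on a fraction $c(\epsilon'\delta)^{d+2}$ of $F_r(z)$, and Lemma~\ref{lem:weak}, applied to $v$, gives the claim.

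(ii) Let $a$ be the midpoint of the range of $v$ on $Q_r(z)$. One of the sets $\{v\ge a\}$, $\{v\le a\}$ fills half of $F_{r/4}(z)$. For a small constant $\theta$, it then fills a quarter of $F_{r/4}(z')$ for every $z'\in Q_{\theta r}(z)$. Lemma~\ref{lem:weak}, applied to $v-\inf v$ or $\sup v-v$, yields
\[
\osc_{Q_{\theta r}(z)}v\le(1-c)\osc_{Q_r(z)}v+Ce_r(v).
\]
It remains to iterate this inequality.
\end{proof}

For a vector $p\in\RR^d$ we introduce the measure
\[
\nu_p(Q):=\sum_{0\le t<1}\EE\Bigl[1_Q(t,X_t)\bigl|q(t+\Delta,X_{t+\Delta})-q(t,X_t)-\sqrt\Delta\,p\cdot Z_t\bigr|^2\Bigr].
\]
It is the part of~\eqref{eq:orth} that arises in $Q$ when the coefficient there equals $p$. By (A1), for $Q=Q_r(z)\subseteq\{t<1\}$ with $r^2\ge\Delta$,
\begin{align}\label{eq:two}
2\nu_p(Q)+2\nu_{p'}(Q)\ge K^{-1}|p-p'|^2r^2\,\underline\pi_r(z).
\end{align}

\begin{lemma}\label{lem:energy}
Let $\Delta^{1/4}\le r\le1$. If $\ell$ is affine with gradient $p$ and $|q-\ell|\le a$ on $Q_{4r}(z)$, then
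\[
\nu_p(Q_r(z))\le C\bigl(a^2+|p|^2r^4+\Delta^2\bigr)\pi_r(z).
\]
\end{lemma}

\begin{proof}
Consider the successive excursions from an entrance into $Q_r(z)$ to the next exit from $Q_{2r}(z)$. Optional stopping for the martingale part of $(q-\ell)(t,X_t)$ shows that, given its start, each excursion contributes at most $C(a^2+e_r(q-\ell)^2)$. Every excursion except possibly the last has displacement at least $r$. Given the first entrance, the sum of the squared displacements has mean at most $Cr^2$. So the expected number of excursions is at most $C\pi_r(z)$.
\end{proof}

\subsection{Proof of Theorem~\protect\ref{th:reg}}
Fix $s$, let $\Delta^{1/5}\le r\le\min(s,r_0)$, and put $h=(r/s)^{\gamma/2}$ and $\Lambda=16d$. Define
\begin{gather*}
\beta_r(z):=\min_{\ell\text{ affine}}\ \sup_{Q_r(z)}|q-\ell|,\qquad
\cB(r):=\int_{\{t\le1-s\}}\beta_r^2\,\pi_r\,\frac{dz}{|Q_r|},\\
\cV(r):=\int\min_{p\in\RR^d}\nu_p\bigl(Q_r(z)\cap\{t<1-s\}\bigr)\frac{dz}{|Q_r|}.
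\end{gather*}
Thus $\cV(r)$ is the variance left before time $1-s$ by the best piecewise constant coefficient, averaged over translations of the tiling. Taking $p=0$ shows $\cV\le1$, and $\cB(r)<\infty$ by~\eqref{eq:mass}. We will show that $\cV$ is bounded by $\cB$, while $\cB$ is bounded by a decrement of $\cV$.

\smallskip\noindent\emph{Step 1: upper bound for $\cV$.}
For fixed $L$ and small $r_0$, Lemma~\ref{lem:harn}(ii) gives
\begin{align}\label{eq:osc}
\osc_{Q_{Lr}(z)}q\le C_L(r/\sqrt s)^\gamma=C_Lr^{\gamma/2}h\qquad\text{if }t\le1-s/2.
\end{align}
By~\eqref{eq:mass}, the integral of $\beta_r^2\zeta_r/|Q_r|$ over $\{t\le1-s/2\}$ is therefore $O(h^2)$. The same holds for the integral of $\beta_r^2\pi_r/|Q_r|$ over any time layer of width $O(r^2)$ in this region.

Cover $Q_{Lr}(z)$ by cells $Q_{r/2}(z_i)$ centred on a net of spacing $r/8$ in space and $r^2/64$ in time. Neighbouring cells overlap substantially. Hence their best affine approximations differ on $Q_{Lr}(z)$ by at most $C_L$ times the sum of their errors. Also $\beta_{r/2}(z_i)\le\beta_r(z')$ for $z'\in Q_{r/4}(z_i)$. It follows that
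\[
\beta_{Lr}(z)^2\le C_L\int_{Q_{2Lr}(z)}\beta_r(z')^2\frac{dz'}{|Q_r|}.
\]
For $z'$ in this integral, Lemma~\ref{lem:doub} gives $\pi_{Lr}(z)\le\pi_{3Lr}(z')\le C_L(\pi_r(z')+\zeta_r(z'))$. By Fubini's theorem,
\begin{align}\label{eq:chain}
\int_{\{t\le1-s+L^2r^2\}}\beta_{Lr}^2\,\pi_{Lr}\,\frac{dz}{|Q_r|}\le C_L\bigl(\cB(r)+h^2\bigr).
\end{align}
By~\eqref{eq:osc}, the best affine approximations have slopes $O(h/r)$. So Lemma~\ref{lem:energy}, \eqref{eq:mass} and~\eqref{eq:chain} with $L=4\Lambda$ yield
\begin{align}\label{eq:upper}
\cV(\Lambda r)\le C\bigl(\cB(r)+h^2\bigr).
\end{align}

\smallskip\noindent\emph{Step 2: good points.}
Call $z=(t,y)$ \emph{good} if
\[
t\le1-s-\Lambda^2r^2,\qquad\beta_r(z)\ge rh,\qquad\beta_{\Lambda r}(z)\le A\beta_r(z).
\]
Points violating one of the first two conditions contribute $O(h^2)$ to $\cB(r)$. By~\eqref{eq:chain}, those violating the third contribute at most $CA^{-2}(\cB(r)+h^2)$. We fix $A=A(d,K)\ge1$ so large that
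\begin{align}\label{eq:good}
\cB(r)\le2\int_{\{z\text{ good}\}}\beta_r^2\,\pi_r\,\frac{dz}{|Q_r|}+Ch^2.
\end{align}

\smallskip\noindent\emph{Step 3: a flat subcell with a different slope.}
Let $\rho$ be small with $1/\rho\in\NN$, and divide $Q_{\Lambda r}(z)$ into translates of $Q_{\rho r}(0)$, which we call subcells. In this step the constants do not depend on $\rho$, but $r_0$ may. Let $z$ be good, let $p\in\RR^d$ be arbitrary, and put
\[
a:=\osc_{Q_r(z)}(q-p\cdot x)\ge\beta_r(z).
\]
We claim that there are a subcell $Q'=Q_{\rho r}(z')$ and a vector $p'$ with
\begin{align}\label{eq:flat}
|p'-p|\ge ca/r,\qquad\nu_{p'}(Q')\le C\rho^4a^2\,\pi_{\rho r}(z').
\end{align}

Set $v=(q-p\cdot x)/a$. By~\eqref{eq:osc}, $|p|r\le C(a+r^{\gamma/2}h)$. Since $a\ge rh\ge r^2$ and $\Delta\le r^5$, we get
\begin{align}\label{eq:small}
e_r(v)\le Cr^{\gamma/2}.
\end{align}
Let $\ell$ be the best approximation of $q$ on $Q_{\Lambda r}(z)$. Then $\ell-p\cdot x$ oscillates by at most $(1+2A)a$ on $Q_r(z)$, and so by at most $Ca$ on $Q_{\Lambda r}(z)$. Therefore $\osc_{Q_{\Lambda r}(z)}v\le C$.

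We first show that $v$ oscillates in space. Let $o$ be the largest oscillation of $v$ on a time slice of $Q_{2r}(z)$, and put $g(u)=v(u,[y])$. Take grid times $u\le u'$ in $[t-r^2,t+r^2)$ with $u'-u\le cr^2$. Start the chain at $(u,[y])$ and stop it at time $u'$ or on leaving $B_{r/2}([y])$. For small $c$, the exit has probability at most $1/2$. Optional stopping gives
\[
|g(u)-g(u')|\le\tfrac12\sup_{u\le u''\le u'}|g(u'')-g(u')|+C\bigl(o+e_r(v)\bigr).
\]
Taking the supremum over $u$ and adding up boundedly many intervals, we find $1=\osc_{Q_r(z)}v\le C(o+e_r(v))$. By~\eqref{eq:small}, there are points $(t_1,x_1)$, $(t_1,x_2)$ in $Q_{2r}(z)$ with
\[
v(t_1,x_1)-v(t_1,x_2)\ge4c_1
\]
for a constant $c_1>0$. By Lemma~\ref{lem:harn}(ii), there is a constant $\theta\in(0,1)$ such that
\begin{align}\label{eq:high}
v\ge v(t_1,x_2)+3c_1\quad\text{on }Q_{\theta r}(t_1,x_1).
\end{align}

Next we touch $v$ from below by a function with non-vanishing slope. In the variables $\tilde u=(u-t_1)/r^2$ and $\tilde x=(x-x_1)/r$, let
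\[
\psi=\frac{c_1}{16d}|\tilde x|^2+B\bigl(|\tilde x|^2-16d\bigr)_+^2+B\tilde u^2.
\]
Choose $z_*=(t_*,x_*)$ at which $v+\psi$ is within $\rho^2\le c_1$ of its infimum over $Q_{\Lambda r}(z)$. Since $\psi(t_1,x_2)\le c_1$, we have
\[
v(z_*)+\psi(z_*)\le v(t_1,x_2)+2c_1.
\]
Hence $\psi(z_*)\le C$, and $z_*\notin Q_{\theta r}(t_1,x_1)$ by~\eqref{eq:high}. For a large constant $B$, this forces $|\tilde u|<\theta^2$ and $\theta\le|\tilde x|\le5\sqrt d$ at $z_*$. As $\psi$ is radially increasing in $\tilde x$, the vector $\xi:=-\nabla_{\tilde x}\psi(z_*)$ satisfies $c\le|\xi|\le C$.

Put $R=\Lambda\rho r$. For small $\rho$ we have $F_R^*(z_*)\subseteq Q_{\Lambda r}(z)$. By the choice of $z_*$ and Taylor's formula for $\psi$,
\[
w:=v-v(z_*)-\xi\cdot(x-x_*)/r+C\rho^2\ge0\quad\text{on }F_R^*(z_*).
\]
Moreover, $w(z_*)+e_R(w)\le C\rho^2$ for small $r_0$. Lemma~\ref{lem:harn}(i) gives
\[
0\le w\le C\rho^2\quad\text{on }[t_*+R^2,t_*+\tfrac32R^2]\times B_{R/2}(x_*).
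\]
This set contains $4Q'$, where $Q'$ is the subcell containing $(t_*+\frac54R^2,x_*)$. So on $4Q'$ the function $q$ is within $C\rho^2a$ of an affine function with gradient $p'=p+a\xi/r$. By~\eqref{eq:small}, $|p'|r^2\le Ca$, and $\Delta\le\rho^2a$ for small $r_0$. Now Lemma~\ref{lem:energy} gives~\eqref{eq:flat}.

\smallskip\noindent\emph{Step 4: the gain from refinement.}
With all measures restricted to $\{t<1-s\}$, put
\[
G(z):=\min_p\nu_p(Q_{\Lambda r}(z))-\sum_{\text{subcells }Q'}\min_p\nu_p(Q')\ge0.
\]
By translation invariance, $\int G\,dz/|Q_{\Lambda r}|=\cV(\Lambda r)-\cV(\rho r)$.

Let $z$ be good and apply Step~3 to a minimiser $p$ of the first term. Using $p'$ on $Q'$ and $p$ on all other subcells, we get from~\eqref{eq:two} and~\eqref{eq:flat} that
\[
G(z)\ge\nu_p(Q')-\nu_{p'}(Q')\ge a^2\bigl(c\rho^2\,\underline\pi_{\rho r}(z')-C\rho^4\,\pi_{\rho r}(z')\bigr).
\]
Lemma~\ref{lem:doub} with $L=1$ gives $\pi_{\rho r}(z')\le C(\underline\pi_{\rho r}(z')+\zeta_r(z))$, with $C$ independent of $\rho$. We can therefore fix $\rho=\rho(d,K)$ so small that
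\[
G(z)\ge ca^2\bigl(\underline\pi_{\rho r}(z')-C\zeta_r(z)\bigr).
\]
Lemma~\ref{lem:doub} with $L=2\Lambda/\rho$ gives $\pi_r(z)\le C(\underline\pi_{\rho r}(z')+\zeta_r(z))$. Since $G\ge0$ and $a\ge\beta_r(z)$, we conclude that $\beta_r^2\pi_r\le C(G+\beta_r^2\zeta_r)$ at all good points. By~\eqref{eq:good},
\begin{align}\label{eq:lower}
\cB(r)\le C\bigl(\cV(\Lambda r)-\cV(\rho r)\bigr)+Ch^2.
\end{align}

\smallskip\noindent\emph{Step 5: iteration.}
We now fix $r_0$. Inequalities~\eqref{eq:upper} and~\eqref{eq:lower} give
\[
\cV(\rho r)\le(1-c)\,\cV(\Lambda r)+C(r/s)^\gamma,\qquad\Delta^{1/5}\le r\le\min(s,r_0).
\]
Iterate along a geometric sequence of ratio $\rho/\Lambda$, starting from the bound $\cV\le1$ at a scale comparable to $r_0s$. This yields $\cV(\Lambda r)\le C(r/s)^\alpha$ for some $\alpha\in(0,\gamma)$. By~\eqref{eq:lower}, also $\cB(r)\le C(r/s)^\alpha$.

Let $\ell_Q$ be the best approximation of $q$ on $4Q$. Then $|\ell_Q|\le2$ at the grid points of $4Q$, which gives the bound on $\nabla\ell_Q$. Since $4Q\subseteq Q_{5r}(z')$ for every $z'\in Q$, estimate~\eqref{eq:reg} follows from~\eqref{eq:chain} with $L=5$.\qed

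\subsection{Proof of Theorem~\protect\ref{th:var}}
(i) Let $p=\nabla\ell_Q$ on $Q\in\cP_{r,s}$ and $p=0$ elsewhere. By~\eqref{eq:osc}, $|p|\le Ch/r$. Lemma~\ref{lem:energy}, \eqref{eq:reg} and the bound $Cr^{-2}$ for the expected number of visited cells give
\begin{align}\label{eq:sum}
\sum_{Q\in\cP_{r,s}}\nu_{\nabla\ell_Q}(Q)\le C(r/s)^\alpha.
\end{align}
The other cells contribute at most $\nu_0(\{t\ge1-s\})=\omega(s)$ to~\eqref{eq:orth}.

(ii) We take $s=\sqrt r$ and show that $\omega(s)$ is bounded by a positive power of $s$. We have
\[
\omega(s)\le\EE|f(X_1)-f(X_{t_s})|^2,\qquad\EE|X_1-X_{t_s}|^2\le Cs.
\]
In the H\"older case this gives $\omega(s)\le Cs^\vartheta$.

Let $f=1_D$ with $D$ convex, and put $\Pi(\rho)=\PP(\dist(X_1,\partial D)\le\rho)$ for small $\rho\ge\Delta^{1/4}$. Take a maximal $\rho$-separated set of points $y_i\in\partial D$. Move each $y_i$ by $3\sqrt d\,\rho$ along an outer normal to a point $y_i'$. The cubes $y_i'+[-\rho,\rho)^d$ have bounded overlap and lie in $\{\rho<\dist(\cdot,\partial D)\le4\sqrt d\,\rho\}$. Summing Lemma~\ref{lem:doub} over the points $(1,y_i')$ gives
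\[
\Pi(\rho)\le C\bigl(\Pi(4\sqrt d\,\rho)-\Pi(\rho)\bigr)+C\rho^3.
\]
By iteration, $\Pi(\rho)\le C\rho^c$. Hence $\omega(s)\le\Pi(s^{1/4})+C\sqrt s\le Cs^{c'}$. The bound for $M^{trunc}$ follows by taking $r=\Delta^{1/5}$.\qed

\subsection{Proof of Proposition~\protect\ref{prop:ex}}
(i) We construct a value function with a small H\"older exponent at the origin, a phenomenon that goes back to~\cite{Saf}. Let $f(x)=\cos(x\cdot e_2)-\cos(x\cdot e_1)$. Let $\delta$ be a small absolute constant, and take $\epsilon\le\delta$ with $1/\epsilon\in\NN$ and $\epsilon^\kappa<\delta$. Put $r_k=\epsilon^k/2$ and $\sqrt\Delta=r_n/100$, where $n$ is large and odd. Let $y_k=(x^1,x^2)/r_k$ for even $k$ and $y_k=(x^3,x^4)/r_k$ for odd $k$.

Fix a smooth function $\chi$ on $\RR^2$ with $\chi=1$ on $B_{5/2}(0)$ and $\chi=0$ outside $B_3(0)$. Let $\theta_k$ equal $1$ on $[0,2^{-k}]$, vanish on $[\frac32 2^{-k},1]$, and be linear in between. With $H(a,b)=a^2-b^2$, put
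\[
u_k(t,x):=\delta^k\theta_k(t)\,\chi(2y_{k-1})\,\chi(y_k)\,H(y_k),\qquad1\le k\le n.
\]
Let $u_0$ be the value function for $\sigma=I$. It has the form $c(t)f(x)$ with $1/2\le c(t)\le1$.

The sets
\[
D_k:=\{t<\tfrac32 2^{-k},\ |y_{k-1}|\le2,\ |y_k|\le4\},\qquad1\le k\le n,
\]
decrease, and we put $D_{n+1}=\emptyset$. Outside $D_1$ take $\sigma=I$. On $D_k\setminus D_{k+1}$ take $\sigma$ diagonal, with entries $\sqrt{1+\varkappa}$, $\sqrt{1-\varkappa}$ in the coordinates of $y_{k-1}$ and $\epsilon,\epsilon$ in those of $y_k$. The parameter $\varkappa=\varkappa(t,x)\in[-\frac12,\frac12]$ is chosen below.

A step moves each pair of coordinates by at most $0.03\,r_n$. So during a step from outside $D_1$, all $u_l$ with $l\ge1$ vanish. During a step from $D_k\setminus D_{k+1}$, we have $u_l=0$ for $l>k$ and $u_l=\delta^lH(y_l)$ for $1\le l<k$. Put $\lambda=\sqrt\Delta/r_{k-1}$. For $\varkappa=\pm\frac12$, the mean increment of $u_{k-1}$ has the sign of $\varkappa$ and modulus at least $\delta^{k-1}\lambda^2/40$. Indeed, it equals $2\varkappa\delta^{k-1}\lambda^2$ for $k\ge2$. For $k=1$ it equals
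\[
\tfrac12\,c(t+\Delta)\,\varkappa\Delta\bigl(\cos(x\cdot e_1)+\cos(x\cdot e_2)\bigr)+O(\Delta^2).
\]
Both $y_{k-1}$ and $y_k$ make centred steps of size $O(\lambda)$, so the mean increment of $u_k$ is $O(\delta^k\lambda^2)$. The terms with $l\le k-2$ contribute
\[
O\Bigl(\sum_{l\le k-2}\delta^l\Delta/r_l^2\Bigr)=O(\delta^k\lambda^2).
\]
All implied constants are absolute. For small $\delta$, the intermediate value theorem therefore gives a value of $\varkappa$ for which $\sum_{l=0}^nu_l$ has mean increment zero. We take the smallest such value, which is a Borel function of $(t,x)$. Then $q=\sum_{l=0}^nu_l$, and~\eqref{ell} holds with $K=\epsilon^{-2}$.

In the first step, $q(\Delta,X_\Delta)$ is an even function of $\xi_0$, so linear terms remove none of its variance. It is the sum of a function of $(\xi_0^1,\xi_0^2)$ and of $\Theta H(\xi_0^3,\xi_0^4)$, where $\Theta\ge10^{-4}\epsilon^2\delta^n$. By~\eqref{eq:orth}, the residual variance is at least $c\epsilon^4\delta^{2n}$. For large $n$ this exceeds $\epsilon^{2n\kappa}\ge\Delta^\kappa$.

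(ii) Let $f(x)=\cos(x\cdot e_1)$ and $\sigma(0)=\sqrt2\,I$. Let $\sigma(x)=2I$ if $x^i=a_i+b_i\sqrt2$, $i=1,2$, with rational $a_i,b_i$ and $b_1b_2>0$. Let $\sigma=I$ elsewhere. For $J=k^2$, the chain has $b_i=\xi_0^i/k$ at all times after the first step. Its volatility is then $2$ or $1$, according to the sign of $\xi_0^1\xi_0^2$. This product is centred and orthogonal to $M^{trunc}$. Hence, by the central limit theorem,
\[
\Var[f(X_1)-M^{trunc}]\ge\bigl(\EE[f(X_1)\xi_0^1\xi_0^2]\bigr)^2\longrightarrow\tfrac14\bigl(e^{-1/2}-e^{-2}\bigr)^2
\]
as $k\to\infty$.\qed

\subsection{Proof of Theorem~\protect\ref{th:repr}}
We first check that~\eqref{eq:reg} and~\eqref{eq:sum} hold in continuous time, with $\Delta=0$. Extend the family outside $[0,1]$ by Brownian motion. The first bound in~\eqref{eq:tail} and Lemma~\ref{lem:tube} follow from It\^o's formula, and Lemma~\ref{lem:doub} follows from these.

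Assumption (A2) was used only in Lemma~\ref{lem:weak}, which we now prove directly, with fractions measured by Lebesgue measure. Let $v\ge0$ on $F_r^*(t,x)$, and let $\tau$ be the exit time from $B_{3r/2}(x)$. Fix $u\in[t,t+2r^2]$. By the Markov property, optional stopping applies to $v$ along any finite partition of $[t,u]$. Letting the mesh tend to zero and using the continuity of the paths, we get
\[
\EE_{t,x}\bigl[v(u,X_u)1_{\{u<\tau\}}\bigr]\le v(t,x)+C|\nabla\ell|r^2.
\]
Integration in $u$ and (KS) give Lemma~\ref{lem:weak} for all $r\le1$ and $\eta>0$. Lemma~\ref{lem:harn} follows as before.

In particular, $q$ is continuous on $\{t<1\}$. So $N_t:=q(t,X_t)$ is a continuous martingale on $[0,1)$, and optional stopping is available without restriction. Define
\[
\nu_p(Q):=\EE\int_{[0,1)}1_Q(t,X_t)\,d\langle N-p\cdot M\rangle_t.
\]
Then~\eqref{eq:two} holds by~\eqref{ell}. The proofs of Lemma~\ref{lem:energy}, Theorem~\ref{th:reg} and~\eqref{eq:sum} now apply unchanged, for all $0<r\le\min(s,r_0)$.

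(i) Fix $s$ and take $r=2^{-k}$ with $k$ large. On $Q\in\cP_{r,s}$ put $p_k=\nabla\ell_Q$ and $b_k=\sup_{4Q}|q-\ell_Q|$. Let $\|\cdot\|$ be the $L^2$-norm for the occupation measure $\mathfrak m(\cdot)=\EE\int_0^{1-s}1_{\{(t,X_t)\in\cdot\}}dt$. By~\eqref{eq:reg},
\[
\|2^kb_k\|^2\le C(2^{-k}/s)^\alpha.
\]
The approximations at levels $k$ and $k+1$ that belong to $(t,x)$ are both valid on $\{t\}\times B_{2^{-k}}(x)$. Hence $|p_k-p_{k+1}|\le2^k(b_k+b_{k+1})$, and
\[
|q(t,x')-q(t,x)-p_k\cdot(x'-x)|\le2b_k\qquad\text{for }|x'-x|\le2^{-k},
\]
where $p_k,b_k$ are evaluated at $(t,x)$. The series $\sum_k2^kb_k$ converges $\mathfrak m$-almost everywhere. Where it does, $q(t,\cdot)$ is differentiable with gradient $\lim p_k$. Moreover,
\begin{align}\label{eq:grad}
\|\nabla q-p_k\|^2\le C(2^{-k}/s)^\alpha.
\end{align}
By~\eqref{eq:sum}, $\int_0^{1-s}p_k(t,X_t)\cdot dM_t$ converges in $L^2$ to $N_{1-s}-N_0$. By~\eqref{eq:grad}, it also converges to $\int_0^{1-s}\nabla q(t,X_t)\cdot dM_t$. As $X$ is continuous, $N_{1-s}\to f(X_1)$ in $L^2$ for $s\to0$. This proves~\eqref{eq:ito}.

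Since $|p_k|\le\sqrt d\,2^k$, estimate~\eqref{eq:grad} implies
\[
\int_{\{|\nabla q|>\sqrt d\,2^{k+1}\}}|\nabla q|^2\,d\mathfrak m\le C(2^{-k}/s)^\alpha.
\]
Summing over dyadic level sets gives the moment bound with $\delta=\alpha/2$.

(ii) By scaling, (i) holds for every terminal time in $(0,1]$. Let $t<u\le1$, let $F$ be bounded and $\mathcal F_t$-measurable, and let $g$ be bounded and Borel. By (i), the difference
\[
Fg(X_u)-F\,\EE_{t,X_t}g(X_u)
\]
is a stochastic integral over $(t,u]$. By induction, every product $\prod_ig_i(X_{t_i})$ of bounded Borel functions is a constant plus a stochastic integral. Such products are total in $L^2(\mathcal F_1,\PP)$, and the square integrable stochastic integrals form a closed subspace. This proves the representation. Extremality follows from~\cite{JY}.\qed

\subsection{Proof of Theorem~\protect\ref{th:compl}}
The vectors $\Psi_Q$ are centred and mutually uncorrelated. So $\mathcal E$ is unbiased given the training paths, and for fixed vectors $p_Q$,
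\[
\Var\Bigl[f(X_1)-\sum_{Q\in\mathcal R}p_Q\cdot\Psi_Q\Bigr]=\Var[f(X_1)]+\sum_{Q\in\mathcal R}R_Q(p_Q),
\]
where $R_Q(p)=\EE[(p\cdot\Psi_Q)^2-2f(X_1)\,p\cdot\Psi_Q]$.

Take the function $p$ from Theorem~\ref{th:var}(ii), where we may assume $5\kappa\le1$. Setting it to zero outside $\mathcal R$ changes $M^p$ by a variable with second moment at most
\[
Cr^{-2}\,\PP\bigl(\max\nolimits_t|X_t-x_0|\ge1/r\bigr)\le Cr,
\]
by Burkholder's inequality for fourth moments. So the best admissible coefficients leave a variance of at most $Cr^{5\kappa}$.

The vector $\hat p_Q$ minimises the empirical version $\widehat R_Q$ of $R_Q$. Since $\EE|\Psi_Q|^4\le C$, we have
\[
\EE\sup_{p\in[-1/r,1/r]^d}|\widehat R_Q(p)-R_Q(p)|\le Cr^{-2}N^{-1/2}.
\]
As $\mathcal R$ has $O(r^{-2d-2})$ elements, the expected excess variance is at most $Cr^{-2d-4}N^{-1/2}=Cr$. Finally, $N\le J^2$ ensures $r\ge\Delta^{1/5}$. Thus $\Var[\mathcal E]\le Cr^{5\kappa}/N$, which is the claim with $\delta=5\kappa/(4d+10)$.\qed

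\end{document}
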